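# Twice differentiability of the value function and recovery of the discount factor in non-concave stochastic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study non-concave dynamic programs with finitely many shocks, interior solutions and a $C^2$ return whose cross derivative is positive definite. We assume that the slope of the policy has a limit at each state reached by optimal paths, as it does when the slope is at most one. We prove that either the expected value function is $C^2$ near those states, and the policy is compatible with every discount factor, or it is not, and the policy and the law of the shocks determine the discount factor uniquely within this class of returns. With one state variable, a fixed choice set and a slope bound, the second case occurs exactly when the policy has infinitely many jumps. Under a further condition on the jumps, the policy also determines the agent's beliefs.

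**Keywords:** Dynamic programming, Euler equation, envelope theorem, discount factor, identification

## 1 Introduction

Dechert and Nishimura (1983) showed that the value function of a non-concave growth model is differentiable at the states that the agent chooses. Clausen and Strub (2020) developed the underlying sandwich argument in general. Rincón-Zapatero (2019) proved that in stochastic models the expected value function is differentiable along interior optimal paths, and deduced the Euler equation. Under strong concavity, Santos (1991) obtained a second derivative. This leaves the question of when the non-concave theorem holds at second order.

The Euler equation is also the usual tool for inferring preferences from behavior, and there the general results are negative. Every $C^2$ map is the optimal policy of a concave model at all small discount factors (Boldrin and Montrucchio, 1986). The restrictions found later bound the discount factor without determining it (Mitra and Sorger, 1999; Sorger, 2008). In discrete choice models the discount factor is not identified (Rust, 1994; Magnac and Thesmar, 2002). Positive results add restrictions on payoffs (Abbring and Daljord, 2020) or variation of behavior across dates (Liu and Lin, 2026), and rewards can be recovered from behavior in several environments (Cao, Cohen and Szpruch, 2021). Rawat and Rust (2026) survey this work.

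We show that these two questions have the same answer. Under the hypotheses of Section 2, *the envelope theorem fails at second order if and only if the optimal policy reveals the discount factor*. The observer sees one stationary policy and knows the law of the shocks. About the return function, the observer knows only that it is $C^2$ with a positive definite cross derivative. Table 1 summarizes Theorem 3.1 and Proposition 3.2, which allow any number of state variables.

| admissible returns | expected value function is $C^2$ near optimal paths | it is not |
|---|---|---|
| Lipschitz gradient | every discount factor | every discount factor |
| class $C^2$ | every discount factor | **only the true one** |

Table 1: Discount factors compatible with the policy, under B1–B4.

The mechanism is as follows. A jump in tomorrow's policy is a kink in the continuation value. Today's choice avoids the kink, so today's policy jumps as well. This propagation is familiar from numerical work (Iskhakov et al., 2017). The ratio of the two jumps involves the discount factor, the probability of the shock, and a quotient of cross derivatives of the unknown return. Along a long chain of jumps the quotients cancel.

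With one state variable, a fixed choice set and a slope bound, we prove that the discount factor is revealed exactly when there are infinitely many jumps (Theorem 4.1). If the jumps due to different shocks can be told apart, the policy also reveals the agent's transition probabilities, even though utility depends on the shock in an unknown way (Theorem 4.2). Section 5 shows that the first situation occurs on an open set of returns at every discount factor, and the second on an open set at small discount factors. It also gives special models, at every discount factor and with slope less than one, whose policy determines the discount factor, the beliefs and, among analytic functions, the return up to normalization. To our knowledge, these results are new.

Section 2 presents the model, Section 3 the main theorem, Section 4 the scalar case and Section 5 the examples. Section 6 concludes.

## 2 Dynamic programming

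A model is a list $(X,Z,\Gamma,Q,F,\beta)$, where

1. $X\subset\mathbb R^l$ is compact and convex with nonempty interior, and $Z$ is a finite set of shocks;
2. $\Gamma(x,z)\subset X$ is the feasible set, and $\Omega_z$ is the graph of $\Gamma(\cdot,z)$;
3. $Q(z'|z)$ is a transition matrix with positive entries;
4. $F(x,y,z)$ is the return and $\beta\in(0,1)$ is the discount factor.

Write $Mf(y,z)=\sum_{z'}f(y,z')Q(z'|z)$. The value function is the unique bounded solution of
$$v(x,z)=\sup_{y\in\Gamma(x,z)}\{F(x,y,z)+\beta Mv(y,z)\}.$$
Let $G(x,z)$ be the set of maximizers and $g$ a Borel selection. We call $(x,y)$ an *optimal pair* for $z$ if $y\in G(x,z)$. The states visited by optimal paths after the initial date form the set
$$R=\bigcup_{x,z}G(x,z).$$
The matrix $F_{xy}$ has entries $\partial^2F/\partial x_i\partial y_j$, and $F_{yx}$ is its transpose. We assume the following.

**B1:** $\Gamma(\cdot,z)$ is continuous, with nonempty, compact and convex values.

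**B2:** $F(\cdot,\cdot,z)$ is $C^2$ near $\Omega_z$, and $a\cdot F_{xy}a>0$ on $\Omega_z$ for all $a\ne0$.

**B3:** Every optimal pair for $z$ is interior to $\Omega_z$ relative to $X\times\mathbb R^l$.

No concavity is imposed. For $l=1$, B2 is the usual complementarity between current and future capital. By the maximum theorem, $v$ is continuous, $G$ has a compact graph, and $R$ is a compact subset of the interior of $X$.

We say that $(\tilde F,\tilde\beta,\tilde Q)$ *rationalizes* $G$ if $\tilde F$ satisfies B2 and the model $(X,Z,\Gamma,\tilde Q,\tilde F,\tilde\beta)$ has policy correspondence $G$. Objects of that model carry a tilde. The policy *reveals* $\beta$ if every rationalization with $\tilde Q=Q$ has $\tilde\beta=\beta$. It *reveals* $(\beta,Q)$ if every rationalization has $\tilde\beta=\beta$ and $\tilde Q=Q$.

The first lemma is the sandwich argument of the papers cited above, combined with standard estimates for semiconvex functions (Cannarsa and Sinestrari, 2004).

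**Lemma 2.1.** *Assume B1–B3. There are $C,d>0$ such that the following hold for every $z$.*

*(a) If $y\in G(x,z)$, $x'\in X$ and $|x'-x|\le d$, then*
$$v(x',z)\ge v(x,z)+F_x(x,y,z)\cdot(x'-x)-C|x'-x|^2.$$

*(b) If $y\in R$, then $G(y,z)$ is a singleton and $Dv(y,z)=F_x(y,g(y,z),z)$. For $|y'-y|\le d$ and $w'\in G(y',z)$,*
$$\begin{aligned}|v(y',z)-v(y,z)-Dv(y,z)\cdot(y'-y)|&\le C|y'-y|^2,\\ |F_x(y',w',z)-Dv(y,z)|&\le C|y'-y|.\end{aligned}\tag{2.1}$$
*Every optimal pair for $z$ satisfies the Euler equation*
$$F_y(x,y,z)+\beta DMv(y,z)=0.\tag{2.2}$$

*(c) If $E$ is Lebesgue null, so is $\{x:G(x,z)\cap E\neq\emptyset\}$.*

*Proof.* By B3 and compactness, all pairs in $X\times\mathbb R^l$ within a fixed distance of an optimal pair are feasible. Choosing $y$ at $x'$ gives (a).

For (b), let $y\in G(x,z_0)$. Choose $w_z\in G(y,z)$ and put $p_z=F_x(y,w_z,z)$. Optimality of $y$ gives
$$\beta Mv(y',z_0)\le\beta Mv(y,z_0)-F_y(x,y,z_0)\cdot(y'-y)+C|y'-y|^2 .$$
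Comparison with (a) forces $\beta\sum_zQ(z|z_0)p_z=-F_y(x,y,z_0)$. The numbers $v(y',z)-v(y,z)-p_z\cdot(y'-y)+C|y'-y|^2$ are nonnegative, and their weighted sum is therefore $O(|y'-y|^2)$. Hence each of them is $O(|y'-y|^2)$. This proves the first bound in (2.1), and (2.2). By B2, $F_x(y,\cdot,z)$ is injective on the convex set $\Gamma(y,z)$, so $w_z$ is unique.

If $|k|=|y'-y|$, then (a) at $y'$ and the first bound give $(F_x(y',w',z)-p_z)\cdot k\le C'|k|^2$. This is the second bound, after adjusting $C$ and $d$.

By (2.1), $DMv(\cdot,z)$ is Lipschitz on $R$. Since $F_{yx}$ is invertible, (2.2) expresses $x$ as a Lipschitz function of $y$ near each optimal pair. Lipschitz maps preserve null sets, which proves (c). ∎

By (a), $v(\cdot,z)$ is locally semiconvex in the interior of $X$, and $F_x(x,y,z)$ is a subgradient for each $y\in G(x,z)$. Thus $G$ is single-valued wherever $v$ is differentiable. The distributional Hessian of $v(\cdot,z)$ is a measure. We write $D^2v$ for its density. Its singular part is positive semidefinite.

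By Alexandrov's theorem, at almost every point $v(\cdot,z)$ has a second-order expansion and its subdifferential is differentiable, with derivative $D^2v$. It follows that $g(\cdot,z)$ is differentiable almost everywhere. Using Lemma 2.1(c) to differentiate (2.2), we obtain, for almost every $x$ and $y=g(x,z)$,
$$D^2v(x,z)=F_{xx}+F_{xy}Dg,\qquad -\big(F_{yy}+\beta MD^2v(y,z)\big)Dg=F_{yx}.\tag{2.3}$$
We call $Dg$ the *slope* of the policy. It does not register jumps. Our last hypothesis concerns only this observable object.

**B4:** For $x\in R$ and $z\in Z$, $Dg(x',z)$ has a finite essential limit $S(x,z)$ as $x'\to x$.

**Lemma 2.2.** *Assume B1–B3. If $\|Dg\|\le\lambda$ almost everywhere near $R$, and $\beta\lambda^2<1$, then B4 holds.*

*Proof.* By Lemma 2.1(c), there is a set $\mathcal D$ of full measure, invariant under every $g(\cdot,z)$, on which (2.3) holds and, near $R$, so does the bound. Let $\omega<\infty$ be the supremum over $x\in R$ and $z$ of $\|H_1-H_2\|$, where $H_1,H_2$ are limits of $D^2v(\cdot,z)$ along sequences in $\mathcal D$ tending to $x$.

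Take two such sequences. After passing to subsequences, the slopes converge to $S_i$, and the Hessians at the successor states converge to $H_i'(z')$, for $i=1,2$. The successor states tend to $g(x,z)\in R$. Put $A_i=-F_{yy}-\beta\sum_{z'}Q(z'|z)H_i'(z')$. By (2.3), $A_iS_i=F_{yx}$ and $F_{xy}S_i$ is symmetric. Therefore
$$H_1-H_2=F_{xy}S_1-S_2^{\top}F_{yx}=S_2^{\top}(A_2-A_1)S_1 .$$
Hence $\omega\le\beta\lambda^2\omega$, so $\omega=0$. The first equation in (2.3) now gives B4. ∎

Under B4, $D^2v(\cdot,z)$ has the essential limit $H=F_{xx}+F_{xy}S$ at each point of $R$. The function $H(\cdot,z)$ is continuous on $R$ and equals $D^2v$ almost everywhere on $R$. For an optimal pair define
$$A(x,y,z)=-F_{yy}(x,y,z)-\beta MH(y,z).$$
This symmetric matrix is continuous on the graph of $G$. For almost every $x$, it satisfies $A\,Dg=F_{yx}$ by (2.3), and $A\ge0$ by the second-order condition. Taking limits, and recalling that $F_{yx}$ is invertible, we get
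$$AS=F_{yx}\quad\text{and}\quad A\text{ is positive definite},\qquad\text{for }x\in R,\ y=g(x,z).\tag{2.4}$$
Since B3 and B4 are properties of $G$, all these conclusions hold in every rationalization, with the same $S$.

## 3 Twice differentiability and the discount factor

**Theorem 3.1.** *Assume B1–B4. The following are equivalent.*

*(a) Each $Mv(\cdot,z)$ is $C^2$ on a neighborhood of $R$.*

*(b) Each $G(\cdot,z)$ is single-valued and $C^1$ on a neighborhood of $R$.*

*(c) For every $\tilde\beta\in(0,1)$ and every positive transition matrix $\tilde Q$, some $(\tilde F,\tilde\beta,\tilde Q)$ rationalizes $G$.*

*(d) For some $\tilde\beta\ne\beta$, some $(\tilde F,\tilde\beta,Q)$ rationalizes $G$.*

*Thus the policy reveals $\beta$ if and only if (a) fails.*

*Proof.* We use a fifth statement:

(e) The singular part of the Hessian of each $v(\cdot,z)$ vanishes near $R$.

Clearly (c) implies (d). Statement (b) makes $v$ of class $C^2$ near $R$, because $Dv=F_x(x,g(x,z),z)$, so it implies (a). Statement (a) implies (e), because positive semidefinite measures cannot cancel. Three implications remain.

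**(b) implies (c).** Put $u=\beta Mv-\tilde\beta\tilde Mv$. Suppose that
$$\psi(\cdot,z)\le u(\cdot,z)\text{ on }X,\quad\text{with equality on }R.\tag{3.1}$$
Set $\tilde F(x,y,z)=F(x,y,z)+\psi(y,z)$. Then
$$\tilde F+\tilde\beta\tilde Mv=F+\beta Mv+(\psi-u).$$
The maximum over $y$ is $v(x,z)$, and it is attained exactly on $G(x,z)$. So the new model has value function $v$ and policy $G$. Under (b), $u$ is $C^2$ near $R$. A $C^2$ solution of (3.1) is $\chi u+(1-\chi)\min u$, where $0\le\chi\le1$ is a smooth cutoff equal to one on $R$ and supported near $R$.

**(e) implies (b).** Near $y\in R$, the Hessian of $v(\cdot,z')$ has no singular part and its density tends to $H(y,z')$. So $v(\cdot,z')$ is $C^1$ near $y$, and $Dv(\cdot,z')$ has derivative $H(y,z')$ at $y$. In particular $G$ is single-valued and continuous near $R$. For $x$ near $R$ we have $g(x,z)\in R$, and differencing (2.2) gives
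$$F_{yx}\Delta x-A\,\Delta y=o(|\Delta x|+|\Delta y|).$$
By (2.4) and continuity, $A$ is invertible for $x$ near $R$. Hence $Dg=A^{-1}F_{yx}$ exists and is continuous there.

**(d) implies (e).** We already know that (e) is equivalent to (b), which is a property of $G$. We may therefore exchange the two models and assume $\tilde\beta<\beta$. Suppose that (e) fails.

*Step 1: the largest ratio of the singular parts.* Fix $z$ and write $q=Dv(\cdot,z)$ and $\tilde q=D\tilde v(\cdot,z)$. These functions have locally bounded variation. Write the singular part of $Dq$ as $\Theta\mu_z$, where $\mu_z$ is its total variation. The matrix $\Theta$ is nonzero, symmetric and positive semidefinite.

Let $x\in R$. For $x'$ near $x$, the equation $q(x')=F_x(x',g(x',z),z)$ can be solved for $g$. This gives $\tilde q(x')=T(x',q(x'))$ almost everywhere near $x$, with $T$ of class $C^1$. The derivative of $T$ in its second argument at $(x,q(x))$ is
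$$P(x,z)=\tilde F_{xy}F_{xy}^{-1},$$
evaluated at $(x,g(x,z),z)$.

We apply the chain rule for a $C^1$ function of a function of bounded variation (Ambrosio, Fusco and Pallara, 2000, Theorem 3.96). It says that the singular part of $D\tilde q$ is $\bar T\Theta\mu_z$. Here $\bar T(x')$ is the derivative of $T$ in its second argument, evaluated at the approximate limit of $q$ or, at a jump, averaged over the segment between the two one-sided limits. Since $q$ is continuous at $x$, we have $\bar T(x')\to P(x,z)$ as $x'\to x$.

The matrix $\bar T\Theta$ is symmetric and vanishes on $\ker\Theta$. So for $\mu_z$-almost every $x'$ near $R$ there is a least number $\rho(x',z)$ with $\bar T\Theta\le\rho\,\Theta$. There is also a unit vector $h$ such that
$$\Theta h\ne0,\qquad \bar T\Theta h=\rho\,\Theta h.\tag{3.2}$$
In particular $\rho$ is an eigenvalue of $\bar T$, so it is bounded near $R$. Define
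$$\rho^*=\lim_{\varepsilon\downarrow0}\ \max_z\ \mu_z\text{-ess sup}\{\rho(x',z):\operatorname{dist}(x',R)<\varepsilon\}.$$
Since (e) fails, $\rho^*$ is a real number.

*Step 2: nearly vertical secants.* We claim the following for $\mu_z$-almost every $x_0$. Let $h$ be a unit vector with $\Theta(x_0)h\neq0$, let $p=\Theta(x_0)h/|\Theta(x_0)h|$, and let $\Pi$ be the orthogonal projection on $p^\perp$. For every $\varepsilon>0$ there are points $x',x''$ of differentiability of $v(\cdot,z)$, within $\varepsilon$ of $x_0$, such that
$$|x''-x'|+|\Pi(q(x'')-q(x'))|<\varepsilon\,p\cdot(q(x'')-q(x')).\tag{3.3}$$

By Besicovitch's differentiation theorem, as the ball $O$ centered at $x_0$ shrinks, both its volume and $|Dq-\Theta(x_0)\mu_z|(O)$ are $o(\mu_z(O))$. Take a small $O$ with $|Dq|(\partial O)=0$, and put $\Delta_tq=q(\cdot+th)-q$. As $t\downarrow0$,
$$\frac1t\int_Op\cdot\Delta_tq\ \to\ p\cdot Dq(O)h=\big(|\Theta(x_0)h|+o(1)\big)\mu_z(O),$$
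$$\limsup\frac1t\int_O\big(t+|\Pi\Delta_tq|\big)\le\operatorname{vol}(O)+|\Pi\,Dq\,h|(O)=o(\mu_z(O)).$$
So for small $t$, (3.3) holds with $x''=x'+th$ on a set of points $x'$ of positive Lebesgue measure. This proves the claim.

*Step 3: an extremal direction.* Choose $z$ and points $x_n\to x\in R$, at which Steps 1 and 2 apply, with $\rho(x_n,z)\to\rho^*$. We may assume that the unit eigenvectors $\Theta h/|\Theta h|$ from (3.2) converge to some $p$. Then $P(x,z)p=\rho^*p$. Put $y=g(x,z)$ and $a=F_{xy}^{-1}p$, so that
$$\tilde F_{xy}a=\rho^*F_{xy}a.$$
By B2, $\rho^*>0$. By (2.4), $S^\top A=F_{xy}$ and $S^\top\tilde A=\tilde F_{xy}$, with $S$ invertible. Hence
$$\tilde Aa=\rho^*Aa.\tag{3.4}$$

Apply Step 2 at $x_n$ with $\varepsilon=1/n$. We obtain optimal pairs $(x_n',y_n')$ and $(x_n'',y_n'')$, both tending to $(x,y)$. Let $\Delta$ denote the difference between their values, and put $t_n=|\Delta q|$. Then $\Delta x/t_n\to0$ and $\Delta q/t_n\to p$. Since $q=F_x$ at optimal pairs, $\Delta y/t_n\to a$.

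Differencing (2.2) in each model now gives
$$\begin{aligned}t_n^{-2}\,\Delta y\cdot\big(\Delta DMv-MH(y,z)\Delta y\big)&\to a\cdot Aa/\beta,\\ t_n^{-2}\,\Delta y\cdot\big(\Delta DM\tilde v-M\tilde H(y,z)\Delta y\big)&\to a\cdot\tilde Aa/\tilde\beta.\end{aligned}\tag{3.5}$$

*Step 4: comparison.* Let $r>\rho^*$ and $\varepsilon>0$. On a small ball around $y$, the Hessian of $M(rv-\tilde v)(\cdot,z)$ has a positive semidefinite singular part, by the definition of $\rho^*$. Its density there is at least $M(rH-\tilde H)(y,z)-\varepsilon I$. So this function becomes convex when the corresponding quadratic is subtracted.

It is differentiable at $y_n',y_n''\in R$. Monotonicity of the gradient of a convex function, together with (3.5), yields
$$r\,\frac{a\cdot Aa}{\beta}-\frac{a\cdot\tilde Aa}{\tilde\beta}\ge-\varepsilon|a|^2 .$$
Let $\varepsilon\downarrow0$ and $r\downarrow\rho^*$, and use (3.4):
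$$\rho^*\,(a\cdot Aa)\,(1/\beta-1/\tilde\beta)\ge0.$$
The first two factors are positive, so $\tilde\beta\ge\beta$. This is a contradiction. ∎

The smoothness required in B2 is sharp. With slightly less, the first-order envelope theorem makes every discount factor possible.

**Proposition 3.2.** *Assume B1–B3. For every $\tilde\beta$ and $\tilde Q$ there are functions $\psi(\cdot,z)$ with Lipschitz gradient such that the return $F(x,y,z)+\psi(y,z)$ generates $G$ under $(\tilde\beta,\tilde Q)$.*

*Proof.* We solve (3.1). By (2.1), the values and gradients of $u(\cdot,z)$ on $R$ satisfy the hypotheses of Whitney's $C^{1,1}$ extension theorem (Stein, 1970, Chapter VI). An extension $\psi_0$ satisfies $|u-\psi_0|\le C\operatorname{dist}(\cdot,R)^2$ on $X$.

The same chapter constructs a regularized distance $\varrho$. It is comparable to $\operatorname{dist}(\cdot,R)$ and smooth off $R$, with $D\varrho$ and $\varrho D^2\varrho$ bounded. Thus $\varrho^2$ has a Lipschitz gradient. Take $\psi=\psi_0-C'\varrho^2$ with $C'$ large. ∎

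Nor can B4 be omitted. We use a construction that will recur in Section 5. Let $\Gamma\equiv X=[-2,2]$ and $\sigma_z>0$. Let $\gamma_z$ be increasing homeomorphisms of $\mathbb R$ that map $X$ into its interior. Put
$$F(x,y,z)=\sigma_zxy-\psi_z(y),\qquad\psi_z'=\sigma_z\gamma_z^{-1}+\beta\sum_{z'}Q(z'|z)\sigma_{z'}\gamma_{z'} .\tag{3.6}$$
The optimal policy is $\gamma_z$. Indeed, if $v'(\cdot,z)=\sigma_z\gamma_z$, the Bellman maximand has derivative $\sigma_z(x-\gamma_z^{-1}(y))$. The maximum therefore has derivative $\sigma_z\gamma_z(x)$, and suitable constants of integration make $v$ solve the Bellman equation.

**Example 3.3.** Let $Z=\{1,2,3\}$, $w=(1,2,-3)$ and $\tilde w=(2,1,-3)$. Define $Q$ by $Q\mathbf 1=\mathbf 1$, $Qw=\theta w$ and $Q\tilde w=2\theta\tilde w$. Its entries are close to $1/3$ for small $\theta>0$.

Choose $0<s_-<s_+$ with $\beta\theta s_-s_+=1$. Let each $\gamma_z$ fix $0$ and be smooth with positive derivative on both closed half-lines. Let its left and right slopes at $0$ be $(s_-,s_+)$ for $z=1,2$, and $(s_+,s_-)$ for $z=3$. With $\sigma_z=|w_z|$, the jump of $\psi_z''$ at $0$ is
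$$(s_+-s_-)\,w_z\,\big(\beta\theta-1/(s_-s_+)\big)=0 .$$
So $F$ is $C^2$. The same computation applies with $\tilde\sigma_z=|\tilde w_z|$ and $\tilde\beta=\beta/2$. Hence (d) holds, while (a) and (b) fail at $0\in R$.

### 3.1 Deterministic problems

With one state variable and no shocks, B4 is unnecessary. The proof uses the conservation law behind the reciprocal roots of Levhari and Liviatan (1972).

**Theorem 3.4.** *If $l=1$, $Z$ is a singleton and B1–B3 hold, then (a)–(d) are equivalent.*

*Proof.* Statements (a) and (b) are equivalent because $v'=F_x(x,g(x))$. The proofs that (b) implies (c) and that (c) implies (d) did not use B4.

Assume (d). Suppose that the secants of the graph of $G$ have two independent limiting directions as both endpoints tend to an optimal pair $(x_0,x_1)$. Let $x_{t+1}=g(x_t)$ for $t\ge1$, and let $\sigma_t=F_{xy}(x_t,x_{t+1})$. By (2.2), the normalized differences of the corresponding optimal paths converge to two solutions $\eta,\eta'$ of a recursion
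$$\sigma_t\eta_t+b_t\eta_{t+1}+\beta\sigma_{t+1}\eta_{t+2}=0 .$$
Hence $\beta^t\sigma_t(\eta_t\eta'_{t+1}-\eta_{t+1}\eta'_t)$ is a nonzero constant. The same is true with tildes, for the same $\eta,\eta'$. Since $\tilde\sigma_t/\sigma_t$ lies between positive constants, $\tilde\beta=\beta$, a contradiction.

So the limiting secant line is unique at each optimal pair. It then depends continuously on the pair. By (2.1) it is not vertical when $x_0\in R$. This gives (b). ∎

## 4 Jumps of the policy and beliefs

From now on we assume:

**B5:** $l=1$, $\Gamma\equiv X$, and $g'\le\lambda$ almost everywhere, for some $\lambda$ with $\beta\lambda^2<1$.

By B2 the policy is nondecreasing, so B5 implies B4. By (2.2) it is strictly increasing: if $x<x'$, then $\max G(x,z)<\min G(x',z)$. We call $x$ a *jump point* of $g(\cdot,z)$ if $G(x,z)$ is not a singleton. The interval $\operatorname{conv}G(x,z)$ is then its *gap*. By Lemma 2.1, no jump point belongs to $R$. Let $J_z(I)$ be the sum of the lengths of the gaps of the jump points of $g(\cdot,z)$ that lie in $I$.

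**Theorem 4.1.** *Assume B1–B3 and B5. If the policy has infinitely many jumps, it reveals $\beta$. If it has finitely many, it can be rationalized with every $\tilde\beta$ and $\tilde Q$.*

*Proof.* Almost everywhere, $A=F_{xy}/g'\ge F_{xy}/\lambda$. By continuity, $A>0$ at every optimal pair $(x,y)$ in which $y$ is a one-sided limit of $g(\cdot,z)$ at $x$.

We first show that $g(\cdot,z)$ has no continuous singular part. Such a part is carried by the set $E$ of continuity points where $g'=\infty$, and its mass is the Lebesgue measure of $g(E,z)$. For almost every $y\in R$, each $Dv(\cdot,z')$ has derivative $H(y,z')$ at $y$. If such a $y$ is the image of a continuity point $x$, differencing (2.2) gives $g'(x,z)=F_{xy}/A<\infty$. So $g(E,z)$ is null. Consequently, for $y<y'$ in $R$,
$$g(y',z)-g(y,z)=\int_y^{y'}g'(\cdot,z)+J_z([y,y']).\tag{4.1}$$

If there are finitely many jumps, $g(\cdot,z)$ is absolutely continuous near $R$. Then (e) holds, and so does (c).

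If there are infinitely many, some $g(\cdot,z)$ has jump points $x_n$ converging monotonically to a point $x$. Their gaps shrink to a one-sided limit $y\in R$. The function $F_y(x_n,\cdot,z)+\beta DMv(\cdot,z)$ vanishes at both ends of the $n$th gap. Under (a), its derivative on the gap would tend to $-A(x,y,z)<0$, which is impossible. So (a) fails, and Theorem 3.1 applies. ∎

We now let the observer be ignorant of $Q$. Let $x\in R$ and $y=g(x,z)$. We say that the step from $(x,z)$ to $(y,z')$ is *exposed* if there are jump points $x_n\to x$ of $g(\cdot,z)$ whose gaps $I_n$ contain no jump point of $g(\cdot,z'')$ for any $z''\neq z'$. This can be checked from the policy alone.

**Theorem 4.2.** *Assume B1–B3 and B5, and put $\sigma(x,z)=F_{xy}(x,g(x,z),z)$.*

*(a) At an exposed step,*
$$\frac1{S(x,z)}\lim_{n\to\infty}\frac{|I_n|}{J_{z'}(I_n)}=\beta Q(z'|z)\,\frac{\sigma(y,z')}{\sigma(x,z)} .\tag{4.2}$$

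*(b) Suppose that for every sequence of shocks with $z_{t+3}=z_t$ there is an optimal path with $x_{t+3}=x_t$ all of whose steps are exposed. Then the policy reveals $(\beta,Q)$.*

*Proof.* (a) The gaps $I_n$ shrink to $y$. By (4.1) and B4, the increment of $g(\cdot,z'')$ over $I_n$ is $(S(y,z'')+o(1))|I_n|+J_{z''}(I_n)$. Subtracting the Euler equations at the two ends of $I_n$ gives
$$A(x,y,z)|I_n|=\beta Q(z'|z)\sigma(y,z')J_{z'}(I_n)+o\big(|I_n|+J_{z'}(I_n)\big).$$
Since $A=\sigma/S>0$, this proves (4.2).

(b) Formula (4.2) holds in every rationalization, and its left side depends only on $G$. Multiplying it around a periodic path cancels $\sigma$. Hence the numbers $\kappa(z,z')=\tilde\beta\tilde Q(z'|z)/\beta Q(z'|z)$ satisfy
$$\kappa(z,z')\kappa(z',z'')\kappa(z'',z)=1\quad\text{for all }z,z',z''.$$
Fix $z_0$ and put $c(z)=\kappa(z,z_0)$. It follows that $\kappa(z,z')=c(z)/c(z')$, and so
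$$\tilde\beta\sum_{z'}\tilde Q(z'|z)c(z')=\beta c(z).$$
Evaluating at a maximum and at a minimum of $c$ gives $\tilde\beta=\beta$. Positivity of $\tilde Q$ then forces $c$ to be constant, so $\tilde Q=Q$. ∎

The last step is the Perron–Frobenius argument of Ross (2015), with ratios of jumps in place of state prices.

## 5 Models that reveal their primitives

Fix $\beta$ and $Q$, and let $\Gamma\equiv X=[-2,2]$. Let $\gamma_z$ be smooth diffeomorphisms of $\mathbb R$ that map $X$ into its interior, with $0<\gamma_z'\le\lambda_0$ and $\beta\lambda_0^2<1$. Let $F^0$ be the return (3.6) with $\sigma_z=1$. We add a small non-concavity at a point $\xi\in X$:
$$F^{\delta,\xi}(x,y,z)=F^0(x,y,z)+\varphi(y),\qquad\varphi(y)=\delta\sqrt{\delta^4+(y-\xi)^2}.$$

**Lemma 5.1.** *For every small $\varepsilon>0$ there is $\delta_0>0$ with the following property. Let $0<\delta<\delta_0$ and $\xi\in X$, and let $F$ be a $C^2$ return with $\|F-F^{\delta,\xi}\|_{C^2(X\times X)}<\delta$. Then B1–B3 and B5 hold, and:*

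*(a) $\xi\notin R$, and $|y-\gamma_z(x)|\le\varepsilon$ for all $y\in G(x,z)$;*

*(b) $|g'(\cdot,z)-\gamma_z'|\le\varepsilon$ almost everywhere;*

*(c) if $(x,y)$ and $(x',y')$ are optimal pairs for $z$, with $y<y'$ and $\xi\notin I=[y,y']$, then*
$$x'-x+\beta\sum_{z'}Q(z'|z)J_{z'}(I)\ge(1/\lambda_0-\varepsilon)|I| .\tag{5.1}$$

*Proof.* All estimates are uniform in $\xi$ and $F$, and $o(1)$ refers to $\delta\to0$.

(a) The Bellman maximands converge uniformly to those of $F^0$, which are strongly concave. So $G\to\gamma$ uniformly, and B1–B3 hold for small $\delta$.

Since $F_{xx}\ge-\delta$, the function $v(x,z)+\delta x^2/2$ is convex. Hence the maximand minus $\varphi$ has second differences of step $t$ at least $-Ct^2$, with $C$ independent of $\delta$. At an optimal $y$, and for small $t$,
$$2\delta\big(t-|y-\xi|-\delta^2\big)\le\varphi(y+t)+\varphi(y-t)-2\varphi(y)\le Ct^2 .$$
Taking $t=\delta/C$ gives $|y-\xi|\ge\delta/(3C)$ for small $\delta$. Thus $\xi\notin R$. Moreover, $\varphi''=O(\delta^2)$ at this distance from $\xi$ and beyond.

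(b) Put $u=\sigma g'$, which is positive almost everywhere, and note that $\sigma=1+o(1)$. By (2.3), (3.6) and (a), for almost every $x$ and $y=g(x,z)$,
$$\sigma^2\Big(\frac1{\gamma_z'(x)}-\frac1{u(x,z)}\Big)=\beta\sum_{z'}Q(z'|z)\big(u(y,z')-\gamma_{z'}'(y)\big)+o(1).\tag{5.2}$$
Take $\varepsilon$ so small that $\beta(\lambda_0+\varepsilon)^2<1$, and let $e=(u-\gamma'-\varepsilon)_+$. For small $\delta$, the quantity $\sigma^2(1/\gamma'-1/(\gamma'+\varepsilon))$ exceeds $\beta\varepsilon$ plus the error in (5.2). Subtracting it gives
$$\sigma^2\Big(\frac1{\gamma_z'+\varepsilon}-\frac1u\Big)\le\beta Me(y,z).$$
Hence $e(x,z)\le k_0\,g'(x,z)\,Me(g(x,z),z)$, where $k_0=\sup\beta(\lambda_0+\varepsilon)/\sigma<1$.

The function $e$ is integrable because $g$ is monotone. Integrating and changing variables gives $\max_z\int e\le k_0\max_z\int e$. So $e=0$ almost everywhere.

Now multiply (5.2) by $u\gamma'/\sigma^2$ and use Lemma 2.1(c):
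$$\|u-\gamma'\|_\infty\le\big(\beta\lambda_0(\lambda_0+\varepsilon)+o(1)\big)\|u-\gamma'\|_\infty+o(1).$$
Thus $\|g'-\gamma'\|_\infty=o(1)$. This proves (b) and B5.

(c) The ends of $I$ lie in $R$, so $\varphi''=O(\delta^2)$ on $I$. Subtract the two Euler equations, and use (4.1), (3.6) and $\|g'-\gamma'\|_\infty=o(1)$. The increments of the $\gamma_{z'}$ cancel, leaving
$$(1+o(1))\Big(x'-x+\beta\sum_{z'}Q(z'|z)J_{z'}(I)\Big)=\gamma_z^{-1}(y')-\gamma_z^{-1}(y)+o(1)|I| .$$
This implies (5.1). ∎

For small $\varepsilon$, the number $k=\beta/(1/\lambda_0-\varepsilon)$ is less than one. Taking $x=x'$ in (5.1), every gap $I$ of $g(\cdot,z)$ that does not contain $\xi$ satisfies
$$|I|\le k\sum_{z'}Q(z'|z)J_{z'}(I).\tag{5.3}$$

Put $\hat G_z(K)=\bigcup_{x\in K}\operatorname{conv}G(x,z)$. This is a compact interval whenever $K$ is. For $y\in\hat G_z(X)$, let $h_z(y)$ be the unique $x$ with $y\in\operatorname{conv}G(x,z)$. Jumps propagate backwards:
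$$\text{if }y\notin R,\text{ then }h_z(y)\text{ is a jump point of }g(\cdot,z),\text{ and so }h_z(y)\notin R.\tag{5.4}$$

**Theorem 5.2.** *Let $\Gamma\equiv X=[-2,2]$. For every $\beta$ and $Q$ there is a nonempty $C^2$-open set of returns satisfying B1–B3 and B5 whose policies reveal $\beta$. If $\beta|Z|^2<1$, there is such a set whose policies reveal $(\beta,Q)$.*

*Proof.* Let $Z_0$ consist of one shock for the first claim, and let $Z_0=Z$ for the second. Choose $|Z_0|<\lambda_0<\lambda<\beta^{-1/2}$. For $z\in Z_0$, choose disjoint compact intervals $U_z\subset(-1,1)$ of length $2/\lambda_0$, and let $\gamma_z$ map $U_z$ affinely onto $[-1,1]$. For $z\notin Z_0$, let $\gamma_z(X)\subset(-2,-1)$. Choose $\xi\in(-1,1)$ outside every $U_z$. Take any $F$ as in Lemma 5.1, with $\varepsilon$ small.

*Location of the jumps.* The set $W=X\setminus(-1,1)$ satisfies $\hat G_z(W)\subset W$ for all $z$. Summing (5.3) over the jump points in $W$ gives $\max_zJ_z(W)\le k\max_zJ_z(W)$. So $W$ contains no jump point, and by (5.3) it contains no gap. For $z\neq z'$, $\hat G_z$ maps a fixed neighborhood of $U_{z'}$ into $W$. Hence only $g(\cdot,z')$ can jump in that neighborhood.

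*Periodic paths.* Fix a compact interval in $(-1,1)$ that contains $\xi$ and every $U_z$. For $z\in Z_0$, $h_z$ maps this interval into $U_z$, with Lipschitz constant $1/(\lambda_0-\varepsilon)<1$. So for each periodic sequence $(z_t)$ in $Z_0$ there is a sequence with the same period such that $x_t=h_{z_t}(x_{t+1})$. By Lemma 5.1(a), $x_t$ lies in $U_{z_t}$ at a distance from its ends that is bounded below independently of $\varepsilon$.

We claim that $x_0$ is not a jump point of $g(\cdot,z_0)$. Suppose that it is. Put $K_0=\{x_0\}$, $K_{t+1}=\hat G_{z_t}(K_t)$ and $d_t=|K_t|$. Then $x_t\in K_t$ and $d_1>0=d_0$. We show by induction that $d_{t+1}\ge\lambda d_t$ for all $t$.

Assume this inequality at $t$. Since $d_{t+1}\le\lambda_0d_t+2\varepsilon$, it implies
$$d_{t+1}\le2\varepsilon\lambda/(\lambda-\lambda_0).\tag{5.5}$$
Thus $K_{t+1}\subset U_{z_{t+1}}$, where only $g(\cdot,z_{t+1})$ can jump. By (4.1), Lemma 5.1(b) and (5.1),
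$$d_{t+2}\ge\Big(\lambda_0-\varepsilon+\frac{1/\lambda_0-1/\lambda-\varepsilon}{\beta}\Big)d_{t+1}\ge\lambda d_{t+1}.$$
The last inequality holds for small $\varepsilon$ because $\beta\lambda\lambda_0<1$. So $d_t\to\infty$, contradicting (5.5).

The claim applies at every date. Therefore $x_{t+1}=g(x_t,z_t)$, and $(x_t)$ is a periodic optimal path in $R$.

*Exposure.* Starting from $\xi$, apply the maps $h_{z_t}$ in decreasing order of $t$. By (5.4) and contraction, we obtain jump points of $g(\cdot,z_t)$ converging to $x_t$, for each $t$. They differ from $x_t$, so there are infinitely many. Their gaps shrink to $x_{t+1}$, near which only $g(\cdot,z_{t+1})$ can jump. So every step is exposed. Theorems 4.1 and 4.2 complete the proof. ∎

These examples contain unstable paths. The last theorem shows that shocks can take the place of instability. Its returns are quadratic, apart from the term $\varphi$.

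**Theorem 5.3.** *Let $|Z|\ge2$, and let $\beta$ and $Q$ be arbitrary. Let the $\gamma_z$ be increasing affine maps that send $X$ onto disjoint intervals in its interior. For every small $\delta>0$ there are uncountably many $\xi$ for which the model with $F=F^{\delta,\xi}$ has the following properties.*

*(a) The slope of the policy is bounded by a constant less than one.*

*(b) The policy reveals $(\beta,Q)$.*

*(c) Every real analytic return that rationalizes the policy has the form*
$$\tilde F(x,y,z)=cF(x,y,z)+f(x,z)-\beta Mf(y,z),\qquad c>0 .$$

The transformations in (c) never change the optimal policy (compare Ng, Harada and Russell, 1999), so no more can be recovered.

*Proof.* The $\gamma_z$ are contractions, so (a) follows from Lemma 5.1(b).

*Choice of $\xi$.* For small $\delta$ the intervals $\hat G_z(X)$ are disjoint. For $\tau\in Z^{\mathbb N}$ put
$$\Lambda(\tau)=\bigcap_n\hat G_{\tau_1}\circ\cdots\circ\hat G_{\tau_n}(X).$$
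These are nonempty compact intervals. They are disjoint for different $\tau$, and $\hat G_z(\Lambda(\tau))=\Lambda(z\tau)$.

Fix a sequence $\omega$ that contains every finite word. As a correspondence of the parameter $\xi\in X$, $\Lambda(\omega)$ has a closed graph, by the maximum theorem. Kakutani's theorem gives $\xi\in\Lambda(\omega)$. Different sequences $\omega$ give different $\xi$, so there are uncountably many.

*The jumps.* Put $\Lambda_n=\Lambda(\omega_{n+1}\omega_{n+2}\cdots)$. These intervals are disjoint, because $\omega$ is not eventually periodic. Let $\xi_0=\xi$ and $\xi_n=h_{\omega_n}(\xi_{n-1})\in\Lambda_n$. By (5.4), $\xi_n$ is a jump point of $g(\cdot,\omega_n)$ for $n\ge1$. Its gap $I_n$ satisfies $\xi_{n-1}\in I_n\subset\Lambda_{n-1}$.

There are no other jumps. Indeed, the gaps of all the policies are pairwise disjoint, so any other gap contains no $\xi_n$ with $n\ge0$. Let $m_z$ be the total length of the other gaps of $g(\cdot,z)$. Summing (5.3) gives $\max m_z\le k\max m_z$, so $m_z=0$.

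*Proof of (b).* Let $\tau$ be eventually periodic. Neither $\Lambda(\tau)$ nor the interval of any shift of $\tau$ contains a jump point. By (a) and the absence of a continuous singular part, $\Lambda(\tau)$ is therefore a single point $x(\tau)$. We have $g(x(\tau),z)=x(z\tau)$ and $x(\tau)\in R$.

Given $z$ and $z'$, choose $n\to\infty$ so that $\omega_n=z'$, $\omega_{n+1}=z$, and the letters that follow form ever longer initial segments of $\tau$. Then $\xi_{n+1}\to x(\tau)$. The only jump in $I_{n+1}$ is that of $g(\cdot,z')$ at $\xi_n$. So the step from $(x(\tau),z)$ to $(x(z\tau),z')$ is exposed. For periodic shocks, $x_t=x(z_{t-1}z_{t-2}\cdots)$ is a periodic optimal path. Theorem 4.2 now gives (b).

*Proof of (c).* Let $r=\tilde\sigma/\sigma$, which is continuous on $R$. By (b) and (4.2), $r(x(\tau),z)=r(x(z\tau),z')$ for all $z,z'$. By placing a long word in front of $z\tau$ we can approach any point $x(\tau')$. Hence $r$ equals a constant $c>0$ on $\mathcal A\times Z$, where $\mathcal A\subset R$ is the closure of the set of points $x(\tau)$. Thus $\tilde F_{xy}-cF_{xy}$ vanishes on
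$$E_z=\{(x,g(x,z)):x\in\mathcal A\}.$$

We show that $E_z$ has two distinct limiting secant directions at each of its points. Both ends of $\Lambda_n$ lie in $\mathcal A$. To approach them, truncate $\omega_{n+1}\omega_{n+2}\cdots$ and continue forever with the shock whose interval $\hat G_z(X)$ is leftmost, or rightmost.

For $n\ge1$, (5.3) gives $|I_{n+1}|\le k|I_n|$. With $s<1$ the bound in (a), we also have $|\Lambda_n|\le|I_{n+1}|+s|\Lambda_{n+1}|$. Hence
$$0<|\Lambda_n|\le C|I_n|,\qquad C=k/(1-sk).$$
Every $x\in\mathcal A$ is a limit of intervals $\Lambda_n$ with $\omega_n\ne z$, and also of intervals $\Lambda_n$ with $\omega_n=z$. By (4.1), the secant slopes of $g(\cdot,z)$ over the former tend to $S(x,z)$. Over the latter they are at least $S(x,z)+1/C-o(1)$.

Consequently, a $C^1$ function that vanishes on $E_z$ has zero gradient on $E_z$. By induction, all derivatives of $\tilde F_{xy}-cF_{xy}$ vanish there. By analyticity this function is identically zero, so $\tilde F-cF=f(x,z)+b(y,z)$ with $f$ and $b$ analytic.

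Subtracting the Euler equations gives $b'+\beta Mf'=0$ on the infinite set $G(X,z)$, hence on all of $X$. So $b+\beta Mf$ depends only on $z$. Since $I-\beta Q$ is invertible, these constants can be absorbed into $f$. ∎

## 6 Conclusions

Under B1–B4, the envelope theorem for non-concave programs extends to second order exactly when the policy is compatible with every discount factor. In every other case the policy and the law of the shocks determine the discount factor. In the scalar case under B5, this happens exactly when the policy has infinitely many jumps, and exposed cycles determine beliefs as well.

These results assume finitely many shocks and an exactly observed policy. Formula (4.2) suggests an estimator, but we have not studied its statistical properties. We also do not know whether revelation holds on an open set of returns whose policies have slope less than one, since Theorem 5.3 requires a particular location of the non-concavity.
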